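# ONE PURE STATIONARY STRATEGY FOR ALL BELIEFS: UNIFORM BLACKWELL ε-OPTIMALITY IN FINITE MARKOV DECISION PROCESSES WITH PARTIAL OBSERVATION

Claude

*Autonomous unpublished manuscript*

Consider a Markov Decision Process with partial observation that has finitely many states, actions and signals.

We prove that, for every $\varepsilon>0$, a single Borel map from beliefs to actions is $\varepsilon$-optimal from every initial belief, once the horizon or the discount factor exceeds a threshold that does not depend on that belief.

## 1. Introduction.

For a Markov Decision Process (MDP) with finitely many states and actions, Blackwell [2] obtained a map from states to actions that is optimal for all discount factors above some threshold. Neither the map nor the threshold depends on the initial state.

We prove the $\varepsilon$-version of this statement for finite MDPs with partial observation, with the belief of the decision maker in place of the state. No ergodicity or accessibility is assumed.

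Rosenberg, Solan and Vieille [12] showed that for each initial belief there is a Blackwell $\varepsilon$-optimal strategy, which randomizes and uses the history. When there are no signals they obtained a pure stationary one, again for a given initial belief, and they asked whether this is possible in general. Renault [10] and Renault and Venel [11] extended the existence of the value to larger action sets and to general weights on the stages. Venel and Ziliotto [14] removed the randomization. Chatterjee, Saona and Ziliotto [4] showed that finite memory is enough, and recorded the stationarity question as open; see also Yu and Bertsekas [15] for the case of a constant value. Stationary optimal strategies are known under assumptions that give a bounded solution of the average optimality equation [5, 6, 9].

Our theorem answers the question of [12], and its main content is the uniformity. On a countable state space, good stationary strategies for the separate initial states can often be merged into one (Ornstein [8], Kiefer et al. [7]). That method gives no common horizon. On a Borel space the merging may be impossible, even with three actions (Blackwell and Ramakrishnan [3]).

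The proof uses the orders of magnitude of the coordinates of the belief. We divide a belief into a main part, made of layers of very different weights, and a much smaller remainder. Under a strategy with good payoffs, either the remainder decays geometrically and serves as a clock, or it can be turned into one more layer. There cannot be more layers than states, so we can argue by induction. Approximation errors are contained by thresholds that are drawn at random, once and for all, and that suit all beliefs because the simplex has finite dimension.

We rely on the theorem of [4]. We also borrow from [4, 14] the idea of first approaching a limit belief with good recurrence properties.

Section 2 states the results, and Section 3 gives an example. Section 4 explains how to combine stationary strategies and sets up the induction. Section 5 deals with beliefs that have no remainder, and Section 6 with the others.

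## 2. The model and the main results.

The sets $\Omega$ of states, $A$ of actions and $S$ of signals are finite. Action $a$ in state $\omega$ pays $r(\omega,a)\in[0,1]$. With probability $M(a,s)[\omega,\omega']$ it produces the signal $s$ and the new state $\omega'$. The decision maker knows the initial distribution $x\in\Delta=\Delta(\Omega)$, and observes only actions and signals. Stages are numbered from $0$.

Beliefs are row vectors, and $|y|$ is the sum of the coordinates of $y$. At belief $x$, action $a$ pays $r(x,a)=\sum_\omega x(\omega)r(\omega,a)$. With probability $|xM(a,s)|$ it leads to the belief $xM(a,s)/|xM(a,s)|$. We write $P_a$ for this transition operator and $x_n$ for the belief at stage $n$. A *pure stationary strategy* is a Borel map $f:\Delta\to A$, and $P_f$ is its transition operator.

For a probability distribution $\theta$ on the stages and a strategy $\sigma$, set
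$$\gamma_\theta(x,\sigma)=\sum_n\theta_n\mathbf E_{x,\sigma}[r(x_n,a_n)],\qquad \mathrm{TV}(\theta)=\sum_n|\theta_{n+1}-\theta_n|.$$
The average payoff $\gamma_n$ of the first $n$ stages has $\mathrm{TV}=1/n$. The discounted payoff $\gamma_\lambda$, given by $\theta_n=(1-\lambda)\lambda^n$, has $\mathrm{TV}=1-\lambda$. Let $v_n$ and $v_\lambda$ be their suprema over all behavioral strategies. We use two known facts.

- The functions $v_n$ and $v_\lambda$ converge uniformly on $\Delta$, as $n\to\infty$ and $\lambda\to1$, to the same continuous function $v$ [12].
- For every $x$ and $\varepsilon>0$, there is a pure strategy with finite memory under which the expected lower limit of the average payoffs is at least $v(x)-\varepsilon$ [4, 14].

**THEOREM 1.** *Let $\Omega$, $A$ and $S$ be finite. For every $\varepsilon>0$ there are a pure stationary strategy $f$, an integer $N_0$ and $\lambda_0<1$ such that, for all $x\in\Delta$, $n\ge N_0$ and $\lambda\in(\lambda_0,1)$,*
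$$\gamma_n(x,f)\ge v_n(x)-\varepsilon\qquad\text{and}\qquad\gamma_\lambda(x,f)\ge v_\lambda(x)-\varepsilon .$$

By the first fact, Theorem 1 follows from a more precise estimate.

**THEOREM 2.** *Let $\Omega$, $A$ and $S$ be finite. For every $\varepsilon>0$ there are a pure stationary strategy $f$ and a constant $C$ such that, for all $x\in\Delta$ and all $\theta$,*
$$\gamma_\theta(x,f)\ge v(x)-\varepsilon-C\,\mathrm{TV}(\theta),\qquad
\mathbf E_{x,f}\Big[\liminf_{n\to\infty}\frac1n\sum_{j<n}r(x_j,a_j)\Big]\ge v(x)-\varepsilon. \tag{1}$$

**COMMENT 1.** Since $f$ is stationary and the constants do not depend on $x$, the same bounds hold after every history, including histories with past deviations from $f$.

**COMMENT 2.** One cannot take $\varepsilon=0$, nor choose $f$ independently of $\varepsilon$. Both fail in the example of [12], Section 3.

**OPEN PROBLEMS.** Can $f$ be chosen semialgebraic? Does the second inequality in (1) hold with the realized payoffs $r(\omega_j,a_j)$ in place of their conditional expectations?

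## 3. An example.

The two facts quoted above do not suffice in a general MDP. The following fully observed example is a variation on classical ones (compare [13], Section 7.1).

The states are the positive integers and an absorbing state with payoff $0$. In state $i$, the action *move* pays $0$ and leads to $i+1$. The action *stay* pays $1$, causes absorption with probability $2^{-i}$, and otherwise leaves the state unchanged.

Move $k$ times, and then alternate $l$ stays with one move. This strategy has finite memory. From every $i$, its $n$-stage payoff is at least
$$\frac l{l+1}-l2^{-k}-\frac{k+l+1}n .$$
So the values converge to $1$ uniformly in $i$, and finite memory is enough. Yet a pure stationary strategy either moves forever or stays somewhere until absorption. Its long-run payoff is $0$.

## 4. Preliminaries.

### 4.1. Combining stationary strategies.

**DEFINITION 1.** Let $w\ge0$ be a bounded Borel function on $\Delta$. A *mode over $w$* consists of a number $\gamma$, a pure stationary strategy $f$, and bounded Borel functions $\psi\le\gamma$ and $\Phi$, with the following property. For every $\zeta>0$ there is $c>0$ such that each $x$ with $\psi(x)>w(x)$ satisfies (a) or (b):

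(a) $P_f(\psi\vee w)(x)\ge\psi(x)+c$;

(b) $P_f(\psi\vee w)(x)\ge\psi(x)\ge\gamma-\zeta$, and
$$r(x,f(x))+P_f\Phi(x)\ge\Phi(x)+\gamma. \tag{2}$$

A function is *attainable* if it is obtained from $0$ by finitely many replacements of $w$ by $\psi\vee w$, where $\psi$ comes from a mode over $w$.

A mode over $w$ is a mode over any larger function. Hence the maximum of two attainable functions is attainable. If $w$ is attainable, then by (a) so is $w\vee(P_aw-c)$, for $a\in A$ and $c>0$.

**LEMMA 1.** *If $w$ is attainable, the conclusion of Theorem 2 holds with $w$ in place of $v$. In particular, $w\le1$.*

**PROOF.** Number the modes $(\gamma_j,f_j,\psi_j,\Phi_j)$ in the order of the construction. Add a mode $0$ with $\gamma_0=\psi_0=\Phi_0=0$ and $f_0$ arbitrary. Choose $0=\delta_0<\delta_1<\dots<\varepsilon$ so that the numbers $\gamma_j-\delta_j$ are distinct, and choose $\zeta$ smaller than half the distance between any two of them.

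Put $\bar w=\max_j(\psi_j-\delta_j)$. Let $j(x)$ be the first maximizer, and set $f(x)=f_{j(x)}(x)$. If $j=j(x)$, then $\psi_j(x)>\psi_i(x)$ for all $i<j$. Also $\bar w\ge\max_{i\le j}\psi_i-\delta_j$ everywhere. Therefore $\bar w(x_n)$ is a bounded nonnegative submartingale under $f$.

Call stage $n$ *regular* if $j(x_n)=j(x_{n+1})$ and alternative (b) holds at both stages. Whenever (a) holds, the submartingale has a drift bounded away from $0$. If (b) holds at two consecutive stages with different modes, the submartingale moves by at least $\zeta$. Its expected total drift and its expected quadratic variation are bounded independently of $x$. So is, therefore, the expected number of irregular stages.

Write $\Phi(x)=\Phi_{j(x)}(x)$. By (2), there are a constant $C'$ and uniformly bounded martingale differences $D_n$ such that
$$r(x_n,a_n)\ge\bar w(x_n)+\Phi(x_n)-\Phi(x_{n+1})+D_n-C'\mathbf 1_{\{n\text{ irregular}\}}.$$
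Summation by parts gives the first inequality in (1), since $\sup_n\theta_n\le\mathrm{TV}(\theta)$. The strong law for $(D_n)$ and the convergence of $\bar w(x_n)$ give the second. □

The next lemma produces a mode from a clock $F$.

**LEMMA 2.** *Let $w$ be attainable, $\gamma\in[0,1]$ and $\Gamma=\{w\ge\gamma\}$. Let $D\subset\Delta\setminus\Gamma$ be Borel, and suppose that $f$ and a bounded Borel $\Phi$ satisfy (2) on $D$. Let $F:D\to[1,\infty)$ and $E\subset D$.*

*At each $x\in D$, let some signals be declared exceptional. Under $f$, let $T$ be the first stage at which $x_n\notin D$ or an exceptional signal has just been received. Write $F_n=F(x_n)$ for $n<T$. Assume that, for some $\alpha,\kappa,C>0$:*

(i) *the exceptional signals at $x\in D$ have total probability at most $\exp(-\alpha F(x)^{1/5})$;*

(ii) *$\mathbf E_{x,f}[e^{-\alpha(F_n-F_0)};\,n<T]\le Ce^{-2\alpha\kappa n}$ for all $x\in D$ and all $n$;*

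(iii) *if $x_0\in E$, $n<T$ and*
$$F_j\ge F_i-F_i^{1/5}+\kappa(j-i)\qquad\text{for all }i\le j\le n, \tag{3}$$
*then every nonexceptional signal leads from $x_n$ to $D\cup\Gamma$.*

*Then there is an attainable $w'\ge w$ such that, for every $\gamma^\circ<\gamma$, one has $w'(x)\ge\gamma^\circ$ at all $x\in E$ with $F(x)$ large enough.*

**PROOF.** Start from $x_0\in E$, and let $\mathcal H_n$ be the history at stage $n$. Put
$$Z_n=\mathbf 1_{\{n<T\}}\sum_{i\le n}e^{\alpha(F_i-F_i^{1/5}+\kappa(n-i)-F_n)},\qquad Q_n=2\,\mathbf E\Big[\sum_{j\ge n}Z_j\,\Big|\,\mathcal H_n\Big].$$
Let $n<T$. By (ii), the terms with $i\le n$ contribute at most a constant times $Z_n$ to $Q_n$. An index $i>n$ contributes at most a constant times $\mathbf E[\exp(-\alpha F_i^{1/5});\,i<T\mid\mathcal H_n]$. By (ii) again, the event $\{i<T,\ F_i<F_n/2+\kappa(i-n)\}$ has conditional probability at most $Ce^{-\alpha F_n/2-\alpha\kappa(i-n)}$.

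Thus $Q_n\le C'Z_n+G(F_n)$, where $G$ is bounded and vanishes at infinity. Since $Z_n\ge\exp(-\alpha F_n^{1/5})$, we obtain $Q_n\le\chi(Z_n)$ for a finite function $\chi\ge0$, independent of $x_0$, with $\chi(0+)=0$.

Set $c(u)=\inf_{z>0}\{z+\frac12(u-\chi(z))^+\}$. This function is nondecreasing and $\frac12$-Lipschitz, vanishes only at $0$, and satisfies $c(Q_n)\le Z_n$. So $g(u)=u-c(u)$ is an increasing homeomorphism of $[0,\infty)$.

Let $R_0=0$. Let $R_{k+1}$ equal $0$ on $\Gamma$, $1$ outside $D\cup\Gamma$, and $\min\{1,g^{-1}(P_fR_k)\}$ on $D$. These Borel functions increase to a limit $R$. Put $\psi=\gamma-R$. If $\psi(x)>w(x)$, then $x\in D$ and $R(x)<1$, so that
$$P_f\psi(x)=\psi(x)+c(R(x)).$$
Hence $(\gamma,f,\psi,\Phi)$ is a mode over $w$.

We claim that $R_k(x_n)\le Q_n$ whenever $n<T$ and $Z_0,\dots,Z_{n-1}<1$. This is clear if $k=0$ or $Z_n\ge1$. Otherwise (3) holds, and (i), (iii) and induction on $k$ give
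$$P_fR_{k-1}(x_n)\le\mathbf E[Q_{n+1}\mid\mathcal H_n]+Z_n=Q_n-Z_n\le g(Q_n),$$
which proves the claim. In particular $R(x_0)\le\chi(\exp(-\alpha F(x_0)^{1/5}))$. Take $w'=\psi\vee w$. □

### 4.2. Layers.

A pure strategy is a map $\sigma$ from finite words of signals to $A$. These maps form a compact set in the product topology. For a word $u$, let $\sigma_u$ be the continuation strategy, and let $M_u^\sigma$ be the product of the matrices along $u$. Let $\mu$ be the smallest positive entry of the matrices $M(a,s)$. The smallest positive coordinate of a belief is multiplied by at least $\mu$ in each stage.

An *$m$-stack* is a list $b=(y^1,\dots,y^m)$ of beliefs with pairwise disjoint supports, called *layers*. Let $\nu(b)$ be the smallest positive coordinate of the layers. Let $\nu^-(b)$ be that of the first $m-1$ layers, with $\nu^-=1$ if $m=1$. A sequence of stacks converges to $b$ if all layers converge and the first $m-1$ supports are eventually those of $b$.

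Let $U_\delta(b)$ be the set of beliefs $\sum_it_ix^i$, with $x^i\in\Delta$, such that
$$0<t_{i+1}\le\delta t_i,\qquad x^i\ge e^{-\delta}y^i\quad(i\le m),\qquad x^i\le e^{\delta}y^i\quad(i<m).$$
Define
$$V(b)=\sup\Big\{\inf_{U_\delta(b)}w:\ \delta>0,\ w\text{ attainable}\Big\}\in[0,1].$$
For $b'$ near $b$ we have $U_{\delta/2}(b')\subset U_\delta(b)$. Hence $V$ is lower semicontinuous.

**DEFINITION 2.** A *plan* is a pair $\xi=(b,\sigma)$ such that, for every word $u$, the vectors $y^iM^\sigma_u$, $i\le m$, have the same total mass and pairwise disjoint supports.

This common mass is the probability of $u$. If it is positive, normalizing the vectors and replacing $\sigma$ by $\sigma_u$ gives a plan $\xi_u$. Plans thus form a Markov chain $(\xi_n)$, whose operator we denote by $P$. We set $r(\xi)=r(y^1,\sigma(\emptyset))$, and apply $V$, $\nu$ and $\nu^-$ to plans through their stacks.

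Given $\delta$, choose $\delta'$ small and play $a=\sigma(\emptyset)$ from a belief in $U_{\delta'}(b)$. The law of the signal is close to its law under $\xi$. Each signal $s$ that is possible under $\xi$ leads into the set $U_\delta$ of the stack of $\xi_s$. Using the attainable functions $w\vee(P_aw-c)$, we get
$$V(\xi)\ge PV(\xi). \tag{4}$$

Let $\mathcal P_m(\gamma,N)$ be the set of plans $\xi$ with $m$ layers such that the chain started from any $\xi_u$ has two properties:

(P1) the expected average of $r(\xi_0),\dots,r(\xi_{N-1})$ is at least $\gamma$;

(P2) with probability at least $1/2$, $\nu^-(\xi_n)\ge1/N$ for some $n<N$.

This set is closed and invariant. Its subset $\mathcal P^0_m(\gamma,N)$ on which $\nu^-\ge1/N$ is compact.

**PROPOSITION 1.** *For all $m$, $\gamma$ and $N$, one has $V\ge\gamma$ on $\mathcal P_m(\gamma,N)$.*

**PROOF OF THEOREM 2.** For $m=1$, every pair $(y,\sigma)$ is a plan, and the sets $U_\delta(y)$ are neighborhoods of $y$ in $\Delta$.

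Fix $x$ and a pure strategy $\sigma$ with finite memory. Its continuations form a finite set $\Sigma$. The state and the continuation strategy together form a finite Markov chain. So $\gamma_n$ converges uniformly on $\Delta\times\Sigma$ to a function $g$ that is affine in the belief and satisfies $Pg=g$. Starting from $(x,\sigma)$, the martingale $g(\xi_n)$ converges to some $g_\infty$.

For each $j$, the function $g_j(\xi)=\mathbf E_\xi(g(\xi_j)-g(\xi))^2$ is continuous, and $\sum_n\mathbf E\,g_j(\xi_n)\le j$. Hence, almost surely, every limit point $\xi$ of $(\xi_n)$ satisfies $g(\xi_u)=g_\infty$ for all $u$ of positive probability. Such a $\xi$ belongs to $\mathcal P_1(\gamma,N)$ for every $\gamma<g_\infty$ and $N$ large.

Proposition 1 and lower semicontinuity now give $\lim_nV(x_n)\ge g_\infty$. By (4), $V(x)\ge g(x,\sigma)$. The second fact of Section 2 and Fatou's lemma yield $V\ge v$.

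Since $v$ is continuous and $\Delta$ is compact, a maximum of finitely many attainable functions is at least $v-\varepsilon/2$ everywhere. Apply Lemma 1. □

Proposition 1 is vacuous for $m>|\Omega|$. In the rest of the paper we assume it for $m+1$ and prove it for $m$.

## 5. The case of "no remainder."

We first reduce to a plan whose layers rarely have small coordinates.

**LEMMA 3.** *Suppose that $V<\gamma$ somewhere on $\mathcal P_m(\gamma,N)$. Then there is a plan $\xi^*=(b^*,\sigma^*)$ with $m$ layers and $V(b^*)<\gamma$ that has the following property. For every $\varepsilon>0$ there are $\delta_1>0$, an integer $H\ge1$ and a function $h:\mathcal K\to[0,H]$, defined on the countable set $\mathcal K$ of all plans $\xi^*_u$, such that*
$$r+Ph\ge h+\gamma-\varepsilon+2\cdot\mathbf 1_{\{\nu<\delta_1\}}\qquad\text{on }\mathcal K. \tag{5}$$

**PROOF.** By (P2), the chain reaches the compact set $\mathcal P_m^0(\gamma,N)$ almost surely. By (4) and lower semicontinuity, $V$ therefore attains its infimum on $\mathcal P_m(\gamma,N)$, and the set of minimizers is closed and invariant.

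Let $\mathcal F_k$ be the set of minimizers from which the last layer never has more than $k$ positive coordinates. It is closed and invariant. Take the least $k$ for which it is nonempty. Then every $\xi\in\mathcal F_k$ admits a word $u$ such that $y^mM_u^\sigma$ has exactly $k$ positive coordinates. By compactness, on $\mathcal F_k\cap\mathcal P_m^0(\gamma,N)$ the word can be chosen of bounded length, with these coordinates bounded away from $0$.

Together with (P2), this gives $\delta>0$ such that, from every point of $\mathcal F_k$, the chain visits $\{\nu\ge\delta\}$ within $1/\delta$ stages with probability at least $\delta$. Take any $\xi^*\in\mathcal F_k$.

If $n\ge i$ and $\nu(\xi_n)<\delta\mu^i$, there was no such visit in the preceding $i$ stages. Choose $i$ so that this has probability at most $\varepsilon/4$ from every point of $\mathcal F_k$. Put $\delta_1=\delta\mu^i$ and $\tilde r=r-2\cdot\mathbf 1_{\{\nu<\delta_1\}}$. For a large multiple $N_1$ of $N$, (P1) gives
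$$\frac1{N_1}\sum_{j<N_1}P^j\tilde r\ge\gamma-\varepsilon\qquad\text{on }\mathcal K.$$
Up to an additive constant, take $h=N_1^{-1}\sum_{n<N_1}\sum_{j<n}P^j\tilde r$. □

Fix such a plan and $\varepsilon\in(0,\gamma/6)$; note that $0<\gamma\le1$. We shall prove that
$$V(b^*)\ge\gamma-6\varepsilon. \tag{6}$$
For small $\varepsilon$ this is a contradiction, and Proposition 1 follows. Set
$$J=|\Omega|+3,\quad H'=(3J+1)H,\quad\eta=\frac{\varepsilon}{3(H'+1)},\quad\gamma'=\gamma-4\varepsilon,\quad\gamma''=\gamma-5\varepsilon .$$

The *Hilbert distance* between two nonnegative vectors with the same support is the oscillation, on that support, of the logarithm of their ratio. It is scale invariant, and it does not increase under multiplication by a nonnegative matrix [1].

The next definitions depend on a large number $L$ and on an *offset* $(c_2,\dots,c_m)\in[0,L]^{m-1}$. Both are chosen in Section 6. We require that $me^{-L}\le\eta$.

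**DEFINITION 3.** A *blocked vector* is a nonnegative vector $y$ with an ordered partition of its support into nonempty blocks. An *option* for $y$ is a plan $\xi\in\mathcal K$ with weights $t_1=1$ and $\log t_i\in c_i+L\mathbf Z$ for $i\ge2$, such that:

- the blocks are obtained by grouping the supports of consecutive layers of $\xi$, in their order;
- $t_{i+1}\le e^{-L}t_i$ whenever layers $i$ and $i+1$ lie in the same block.

The *error* of the option is the Hilbert distance between $y$ and $\sum_it_iy^i$. The infimum of the errors is $d(y)$, with $d(y)=\infty$ if there is no option.

The pairs $(\xi,t)$ are countable, and we fix an enumeration. All choices of options below take the first suitable one, so they are Borel. Among vectors with the same blocks, $d$ is $1$-Lipschitz for the Hilbert distance.

For a nonnegative matrix $M$, the blocks of $yM$ are the supports of the images of the blocks of $y$. If these overlap or one is empty, we set $d(yM)=\infty$. If $(\xi,t)$ is an option for $y$ and $s$ is possible under $\xi$, then $(\xi_s,t)$ is an option for $yM(\sigma(\emptyset),s)$, with no larger error.

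Suppose that a restriction of $x\in\Delta$ with mass at least $1-\eta$ has an option of error at most $\eta$, with $t_{i+1}\le e^{-L}t_i$ for all $i$. Then $x\ge(1-3\eta)y^1$. Let $a$ be the first action of $\xi$, let $\pi_\xi$ be the law of its first signal, and let $x'_s$ be the belief after $a$ and $s$. For every $\Phi$ of oscillation at most $H'$, we get
$$r(x,a)+P_a\Phi(x)\ge r(\xi)+\sum_s\pi_\xi(s)\Phi(x'_s)-\varepsilon. \tag{7}$$

Let $D_0$ be the set of beliefs that, viewed as one block, have an option of error at most $\eta$.

**LEMMA 4.** *The function $\gamma'\mathbf 1_{D_0}$ is attainable.*

**PROOF.** For $x\in D_0$, let $\Phi(x)$ be the supremum of $h(\xi)$ over these options, and set $\Phi=0$ elsewhere. Let $f(x)$ be the first action of an option that comes within $\varepsilon$ of the supremum. The belief $x$ and the layers of $\xi$ have the same total support, so they allow the same signals. Hence $D_0$ is invariant under $f$, and $\Phi(x_s')\ge h(\xi_s)$. Now (5) and (7) give (2) with $\gamma'$. Thus $\psi=\gamma'\mathbf 1_{D_0}$ defines a mode over $0$. □

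## 6. The general case.

A remainder perturbs the main part at each stage, so a fixed bound on the error is no longer preserved. We relax the bound as the remainder decays.

### 6.1. The remainder decays or becomes a layer.

Consider a belief $x$, a pure strategy $\sigma$, and sets $\emptyset=A^0\subset A^1\subset\dots\subset A^m\subset\operatorname{supp}x$. For a word $u$ of probability $\pi(u)>0$, let $x_u$ be the posterior, and let $A^i_u$ be the set of states reachable from $A^i$ along $u$. Put
$$\beta_i(u)=1-x_u(A^i_u),\qquad Y(u)=\prod_{i=1}^m\beta_i(u)^{1/(m+1)}.$$
Mass outside $A^i_{us}$ can come only from outside $A^i_u$. So each $\beta_i$ is a supermartingale, and by Hölder's inequality so is $Y$.

**LEMMA 5.** *There are an attainable $w_0$, an integer $\ell_0$ and $\delta_0\in(0,1)$, independent of $L$ and of the offset, with the following property. Suppose that $w_0(x)<\gamma''$ and $0<\beta_i(\emptyset)\le\delta_0\beta_{i-1}(\emptyset)$ for $1\le i\le m$.*

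*Let $\mathcal U$ be a prefix-closed set of words of positive probability and of length at most $\ell_0$. Some of them, including $\emptyset$, are marked. Let $(\Phi_u)$ be numbers in $[-3JH,H]$. Suppose that for each $u\in\mathcal U$:*

- *$r(x_u,\sigma(u))+\sum_s\pi(s\mid u)\Phi_{us}\ge\Phi_u+\gamma'+2\cdot\mathbf 1_{\{u\text{ unmarked}\}}$;*
- *if $u$ is marked, then on each set $A^i_u\setminus A^{i-1}_u$ the coordinates of $x_u$ have ratios at most $3/\delta_1$.*

*Then the sum of $\pi(u)Y(u)$ over the words $u\in\mathcal U$ of length $\ell_0$ is at most $(1-\delta_0)Y(\emptyset)$.*

**PROOF.** Take an integer $N'\ge2H'/\varepsilon+3|\Omega|/\delta_1$, and let $\mathcal C=\mathcal P^0_{m+1}(\gamma'-\varepsilon/2,N')$. By the induction hypothesis and compactness, there are an attainable $w_0$ and $\delta>0$ such that $w_0\ge\gamma''$ on $U_\delta(b)$ for all $(b,\sigma)\in\mathcal C$. If $\mathcal C$ is empty, take $w_0=0$.

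Suppose that for each $j$ there is a counterexample with $\ell_0=j$ and $\delta_0=1/j$. Along a subsequence, the sets $A^i$ are constant, and the strategies, the sets $\mathcal U$, the marks and the numbers $\Phi_u$ converge pointwise. We may also assume that the normalized restrictions of $x$ to $A^i\setminus A^{i-1}$ converge to beliefs $y^i$, and those to $\Omega\setminus A^m$ to $y^{m+1}$. Since $\emptyset$ is marked, $y^i$ has support $A^i\setminus A^{i-1}$ for $i\le m$. Put $b=(y^1,\dots,y^{m+1})$. Then $x\in U_\delta(b)$ for large $j$. It suffices to show that $(b,\sigma)\in\mathcal C$, because this contradicts $w_0(x)<\gamma''$.

Fix $n$. For words of length $n$, set
$$g_i(u)=(y^{i+1}M^\sigma_u)(\Omega\setminus A^i_u),\qquad 0\le i\le m.$$
This is the limit of $\pi(u)\beta_i(u)/\beta_i(\emptyset)$, and $\sum_ug_i(u)\le1$. The failure of the conclusion and the supermartingale property give, in the limit,
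$$\sum_{u\in\mathcal U\text{ of length }n}\ \prod_{i=0}^mg_i(u)^{1/(m+1)}\ge1.$$
By the inequality of arithmetic and geometric means, the $g_i$ are all the same probability distribution, carried by $\mathcal U$. Hence $y^{i+1}M_u^\sigma$ has mass $g_0(u)$ and vanishes on $A^i_u$. So $(b,\sigma)$ is a plan, and all its words of positive probability belong to $\mathcal U$.

The inequality for $\Phi$ passes to the limit. Summing it over $N'$ stages gives (P1). At unmarked words $\Phi$ has drift at least $1$, so from any word a marked one is reached in expected time at most $H'$. At marked words, $\nu^-\ge\delta_1/(3|\Omega|)$. This gives (P2), and $(b,\sigma)\in\mathcal C$. □

We now fix
$$N_2=2H'+\ell_0,\qquad\rho=(1-\delta_0/2)^{1/(2N_2)},\qquad\kappa=\tfrac14\log(1/\rho),$$
$$C_0=1+\log(|\Omega|/\mu),\qquad C_1=\max\{4|\Omega|,\ |\Omega|C_0/\kappa\}.$$
A *type* is a pair $(q,p)$ of integers with $1\le q\le m$ and $1\le p\le|\Omega|$. Number the types $\iota=1,\dots,m|\Omega|$ in lexicographic order. Put
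$$K_\iota=(8C_1)^\iota,\qquad C_2=C_0(1+|\Omega|K_{m|\Omega|}).$$
Finally, take an integer $\ell$, and then $L$, large in terms of these constants. Step 3 below specifies how large.

### 6.2. Reading the main part from the belief.

Arrange the logarithms of the positive coordinates of a vector $y$ in decreasing order. The differences between neighbors are its *gaps*. Let $\Lambda_k(y)$ be the least total length of $k$ intervals that cover these logarithms, with $\Lambda_0=\infty$. Equivalently, $\Lambda_k(y)$ is the sum of all gaps except the $k-1$ largest.

A *split* of a belief $x$ is the set $B$ of states above a positive gap. We denote that gap by $\tau$, and the restriction of $x$ to $B$ by $x_B$.

Call $y$ *$q$-separated* if at least $q-1$ of its gaps exceed $L+\log(3|\Omega|)$. In that case, cut $y$ into $q$ blocks at its $q-1$ largest gaps, breaking ties by position, and write $d_q(y)$ for the resulting value of $d$. An option with error at most $1$ then satisfies $t_{i+1}\le e^{-L}t_i$ for all $i$. So it remains an option when adjacent blocks are merged.

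Let $\iota=(q,p)$ and $K=K_\iota$. A split is *admissible* for this type if
$$K\Lambda_q(x_B)\le\tau,\qquad\tau\le\Lambda_p(x)\le2C_1\tau,\qquad K\Lambda_{q-1}(x_B)>4C_1\tau. \tag{8}$$
The *entry set* $E_\iota(\tau_0)$ consists of the beliefs that have a split with $\tau\ge\tau_0$, with $x_B$ $q$-separated, and with
$$K\Lambda_q(x_B)\le\tau/2,\qquad\tau\le\Lambda_p(x)\le|\Omega|\tau,\qquad d_q(x_B)\le\eta/(\iota+1). \tag{9}$$
For any split, the middle condition of (9) holds when $p-1$ is the number of gaps of $x$ larger than $\tau$. We call this value $p(x,B)$.

**LEMMA 6.** (a) *A belief has at most one admissible split for a given type.*

(b) *Let $B$ be a split with $x_B$ $q$-separated, $K\Lambda_q(x_B)\le\tau$ and $d_q(x_B)\le\eta/\iota$. If $\Lambda_p(x)<\tau$ or $K\Lambda_{q-1}(x_B)\le4C_1\tau$, then $x\in E_{\iota'}(\tau)$ for some $\iota'<\iota$.*

**PROOF.** (a) Suppose that $B\subsetneq B'$ are both admissible, and let $\tau$ be the gap of $B$. Then
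$$\Lambda_q(x_{B'})\le\Lambda_p(x)/K\le2C_1\tau/K<\tau.$$
So an optimal cover for $x_{B'}$ does not bridge the gap of $B$, and uses at most $q-1$ intervals above it. Thus $K\Lambda_{q-1}(x_B)\le2C_1\tau$, contrary to (8).

(b) In the first case $p(x,B)<p$, and we take $\iota'=(q,p(x,B))$. In the second case we take $\iota'=(q-1,p(x,B))$. In both cases (9) follows from $K_{\iota'}\le K/(8C_1)$ and $\iota'+1\le\iota$. □

### 6.3. Thresholds for the error.

Fix a type $\iota$ and an offset. Divide $[\eta/(\iota+1),\eta/\iota)$ into consecutive intervals $I_1,I_2,\dots$, with $|I_k|$ proportional to $1/(k(k+1))$. Put $\varrho_k=|I_k|\exp(-k^{2/3})$.

**LEMMA 7.** *There are intervals $I'_k\subset I_k$ of length $\varrho_k$ such that the following holds for all large $i$. Let $y$ be a blocked vector whose logarithm has oscillation at most $i^2$ on each block. Then, for some $k\in\{i,\dots,i+|\Omega|\}$, the distance from $d(yM)$ to $I'_k$ exceeds $\varrho_k$ for every product $M$ of at most $\sqrt i$ matrices $M(a,s)$.*

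**PROOF.** Place the $I'_k$ independently and uniformly in the $I_k$. Multiplying one block of $y$ by $e^L$ does not change $d(yM)$. So we may assume that the logarithms of the positive coordinates of $y$ lie in $[-i^2-L,0]$. These blocked vectors have a net of mesh $\varrho_{i+|\Omega|}$, for the Hilbert distance, with at most $\exp(|\Omega|i^{2/3}+O(\log i))$ points.

For a given point of the net, $d(yM)$ takes at most $\exp(O(\sqrt i))$ values. The probability that $I'_k$ comes within $2\varrho_k$ of one of them is at most $\exp(-i^{2/3}+O(\sqrt i))$. There are $|\Omega|+1$ independent intervals. So the conclusion fails at $i$ with probability at most $\exp(-i^{2/3}+O(\sqrt i))$. Apply the Borel–Cantelli lemma. □

Fix such intervals, and define the staircase
$$z(d)=\sum_k|I'_k\cap[0,d]|/\varrho_k .$$
It vanishes up to $\eta/(\iota+1)$, is continuous below $\eta/\iota$, and is infinite from there on. If $k-1<z(d)<k$, then $d\in I_k'$.

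### 6.4. The strategy.

**PROPOSITION 2.** *For every offset, every type $\iota$ and every $\gamma^\circ\in[0,\gamma'')$, there are an attainable function $w$ and a number $\tau_0$ such that $w\ge\gamma^\circ$ on $E_\iota(\tau_0)$.*

**PROOF.** We use induction on $\iota=(q,p)$. Take $\bar\gamma\in(\gamma^\circ,\gamma'')$. There are an attainable $w\ge w_0\vee\gamma'\mathbf 1_{D_0}$ and a number $\tau_1$ such that $\Gamma=\{w\ge\bar\gamma\}$ contains $E_{\iota'}(\tau_1)$ for all $\iota'<\iota$. We shall apply Lemma 2 at level $\bar\gamma$. Let $F_*$ be large in terms of everything chosen so far.

*Step 1. Definitions.* If $x$ has an admissible split $B$, its clock is
$$F(x)=\tau-K\Lambda_q(x_B).$$
By (8), the $q-1$ largest gaps of $x_B$ exceed $3\tau/K$, and the others are at most $\tau/K$. So $x_B$ is $q$-separated when $F(x)\ge F_*$. Let $D$ be the set of $x\notin\Gamma$ that have an admissible split and satisfy
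$$F(x)\ge F_*,\qquad\Lambda_p(x)\le C_1F(x),\qquad z(d_q(x_B))\le F(x)^{3/4}+J. \tag{10}$$
For $x\in D$, give an option $(\xi,t)$ for $x_B$ with error $d$ the score
$$h(\xi)-3H\big(z(d)-F(x)^{3/4}\big)^+ .$$
Let $\Phi(x)$ be the supremum of the scores, and put $\Phi=H$ outside $D$. Then $-3JH\le\Phi\le H$.

At $x\in D$, choose an option whose score is within $\varepsilon$ of $\Phi(x)$, and let $f(x)$ be its first action. Outside $D$, let $f$ be constant. Call $x$ *marked* if the chosen plan satisfies $\nu(\xi)\ge\delta_1$. Call a signal *exceptional* if it is impossible under $\xi$. Such signals come only from states outside $B$, so their probability is at most $|\Omega|e^{-F(x)}$. This gives condition (i) of Lemma 2 with $\alpha=1/\ell$.

*Step 2. One stage.* Let $x\in D$, and let $d$ be the error of the chosen option. Since $0\le h\le H$,
$$z(d)\le\max\{z(d_q(x_B)),F(x)^{3/4}\}+(1+\varepsilon)/3. \tag{11}$$
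Let $s$ be nonexceptional and $M=M(f(x),s)$. Let $x'$ be the new belief and $B'=\operatorname{supp}(x_BM)$.

Each positive coordinate of $xM$ lies between $\mu$ and $|\Omega|$ times the largest coordinate of $x$ that feeds it. Hence $x'_{B'}$ is $q$-separated, and its blocks are the images of those of $x_B$. Moreover, either $B'=\operatorname{supp}x'$, or $B'$ is a split with
$$\tau'\ge\tau-C_0,\quad\Lambda_q(x'_{B'})\le\Lambda_q(x_B)+|\Omega|C_0,\quad\Lambda_p(x')\le\Lambda_p(x)+|\Omega|C_0. \tag{12}$$
In both cases
$$x_BM\le(xM)_{B'}\le(1+|\Omega|e^{-F(x)}/\mu)\,x_BM. \tag{13}$$
So $(\xi_s,t)$ is an option for $x'_{B'}$, with error $d'\le d+|\Omega|e^{-F(x)}/\mu$.

By (10) and (11), $d$ lies before $I_k$, where $k=\lceil F(x)^{3/4}\rceil+J+2$. Up to the end of $I_k$, the slope of $z$ is at most $1/\varrho_k=\exp(O(F(x)^{1/2}))$. Therefore
$$d'<\eta/\iota,\qquad z(d')\le z(d)+\varepsilon/(6H). \tag{14}$$

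If $B'=\operatorname{supp}x'$, then $x'\in D_0\subset\Gamma$. Otherwise, (10) and (12) give $K\Lambda_q(x'_{B'})\le\tau'$ and $\Lambda_p(x')\le2C_1\tau'$. By Lemma 6(b), either $x'\in\Gamma$ or $B'$ is admissible. Thus, if $x'\notin\Gamma$, then $B'$ is the admissible split of $x'$, and $F(x')\ge F(x)-C_2$.

In that case $F(x')^{3/4}\ge F(x)^{3/4}-\varepsilon/(6H)$. With (14) we get, whether or not $x'\in D$,
$$\Phi(x')\ge h(\xi_s)-3H\big(z(d)-F(x)^{3/4}\big)^+-\varepsilon.$$
Now (5) and (7) yield
$$r(x,f(x))+P_f\Phi(x)\ge\Phi(x)+\gamma'+2\cdot\mathbf 1_{\{x\text{ unmarked}\}}\qquad(x\in D). \tag{15}$$
In particular, (2) holds at level $\bar\gamma$.

*Step 3. The clock advances.* We prove condition (ii). In this step, the implied constants depend only on quantities fixed before $\ell$.

Start from any $x\in D$. By (15), from any stage before $T$, the expected wait for a marked stage or for $T$ is at most $H'$. So on $\{\ell<T\}$, except with probability $O(\ell^{-1/2})$, there is a first marked stage $n_1\le\sqrt\ell$ and a first marked stage $n_2$ in $[\ell-\sqrt\ell,\ell]$.

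Let $t$ be the weights chosen at $n_1$, and let $A^i$ be the union of the supports of the first $i$ layers chosen there. At that stage, the logarithms of the coordinates in layer $i$ are $\log t_i+O(1)$. Propagate the sets $A^i$ along the play. Up to stage $\ell$ and before $T$, the split is $A^m_u$. On $A^i_u\setminus A^{i-1}_u$, the logarithms of the coordinates are $\log t_i+O(\ell)$, up to a common shift.

Take $L$ much larger than this $O(\ell)$. At any later marked stage in this range, the chosen option has $m$ layers, each of logarithmic width $O(1)$, at mutual distances at least $L-O(1)$. Their supports must therefore be the sets $A^i_u\setminus A^{i-1}_u$, in order. The logarithms of its weights differ from the $\log t_i$ by multiples of $L$ of size $O(\ell)$. So its weights are again $t$.

Let $Y_n$ be the supermartingale of Section 6.1 for these sets, put equal to $0$ from stage $T$ on. For $L$ and $F_*$ large, Lemma 5 applies at each marked stage between $n_1$ and $\ell-\ell_0$ that precedes $T$. Here $\mathcal U$ consists of the words along which $T$ is not reached. The hypotheses follow from (15), the preceding paragraph, and the inequality $w_0<\gamma''$ on $D$.

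From any stage, a marked stage or $T$ occurs within $2H'$ stages with probability at least $1/2$. Stopping there and using the Cauchy–Schwarz inequality, we obtain
$$\mathbf E\big[\sqrt{Y_{n+N_2}}\mid\mathcal H_n\big]\le\sqrt{1-\delta_0/2}\,\sqrt{Y_n}=\rho^{N_2}\sqrt{Y_n}\qquad(n_1\le n\le\ell-N_2).$$
By optional stopping and Markov's inequality, $Y_{n_2}\le\rho^\ell Y_{n_1}$ except with probability $O(\rho^{\ell/2-2\sqrt\ell})$.

The weights at $n_1$ and $n_2$ are the same. So between these stages the $\beta_i$ with $i<m$ change by bounded factors, as does the smallest coordinate in the split, and $\Lambda_q(x_B)$ changes by $O(1)$. Hence $\beta_m$ is multiplied by $O(\rho^\ell)$, and $F_{n_2}-F_{n_1}\ge4\kappa\ell-O(1)$.

The clock falls by at most $C_2$ per stage. It follows that $\mathbf P(\ell<T,\ F_\ell-F_0<3\kappa\ell)$ is bounded by a quantity that tends to $0$ as $\ell\to\infty$, uniformly in $x$, the type and the offset. We choose $\ell$ so large that
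$$\mathbf E[e^{-(F_\ell-F_0)/\ell};\,\ell<T]\le e^{-3\kappa}+e^{C_2}\,\mathbf P(\ell<T,\ F_\ell-F_0<3\kappa\ell)\le e^{-2\kappa}.$$
Iterating gives (ii), with $\alpha=1/\ell$ and $C=e^{C_2+2\kappa}$.

*Step 4. The play stays in $D\cup\Gamma$.* Let $E=E_\iota(4F_*)\setminus\Gamma$. By Lemma 6(b), the split in (9) is admissible for every $x\in E$. So $E\subset D$, and $F\ge\tau/2\ge2F_*$ on $E$.

To prove (iii), assume its hypotheses. Let a nonexceptional signal lead to $x_{n'}\notin\Gamma$, where $n'=n+1$. By Step 2, $x_{n'}$ has an admissible split, and its clock satisfies
$$F_{n'}\ge F_j-2F_j^{1/5}+\kappa(n'-j)\qquad(j\le n'). \tag{16}$$
Thus $F_{n'}\ge F_0/2+\kappa n'\ge F_*$. By (9) and (12),
$$\Lambda_p(x_{n'})\le2|\Omega|F_0+|\Omega|C_0n'\le C_1F_{n'}.$$
Only the last inequality in (10) remains.

Let $y_j$ be the restriction of $x_j$ to its split. Put $z_j=z(d_q(y_j))$ and $\varphi_j=F_j^{3/4}$. Then $z_0=0$. By (11), (14) and (16), for $j<n'$,
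$$z_{j+1}\le\max\{z_j,\varphi_j\}+\tfrac12,\qquad\varphi_j\le\varphi_{n'}+\tfrac14.$$

Suppose that $z_{n'}>\varphi_{n'}+J$. Let $j_0-1$ be the last stage at which $z_j\le\varphi_{n'}+\frac14$. Then $z_{j_0}\le\varphi_{n'}+\frac34$, so $j_0<n'$. From $j_0$ on, $z_j$ rises by at most $\frac12$ per stage. Put $i=\lceil\varphi_{n'}\rceil+2$. Since $J=|\Omega|+3$, for each $k\in\{i,\dots,i+|\Omega|\}$ there is $j\in[j_0,n']$ with $k-1<z_j<k$. For this $j$ we have $d_q(y_j)\in I'_k$.

For $j_0\le j<n'$ we have $x_j\in D$, so $\varphi_j\ge z_j-J\ge\varphi_{n'}-J$. Hence $F_j=F_{n'}+O(F_{n'}^{1/4})$ at these stages. For $F_*$ large this has three consequences.

- By (16), $n'-j_0=O(F_{n'}^{1/4})\le\sqrt i$.
- On each block, the logarithm of $y_{j_0}$ has oscillation at most $C_1F_{j_0}\le i^2$.
- Let $M$ be the product of the matrices from stage $j_0$ to a stage $j\le n'$. By (13), the Hilbert distance between $y_j$ and $y_{j_0}M$ is $O(\sqrt i\,e^{-F_{n'}/2})\le\varrho_{i+|\Omega|}$.

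So $y_{j_0}$ contradicts Lemma 7. This proves (iii).

Lemma 2 now gives an attainable $w'\ge w$ that is at least $\gamma^\circ$ at the points of $E$ with a large clock. Since $F\ge\tau/2$ on $E$ and $w'\ge\bar\gamma$ on $\Gamma$, the proposition follows. □

**PROOF OF (6).** Apply Proposition 2 with $\gamma^\circ=\gamma-6\varepsilon$, for all types and for all offsets in a finite grid of mesh $\eta/(4(m|\Omega|+1))$. Let $w$ be the maximum of the resulting functions, and let $\tau_0$ be the largest of the resulting thresholds.

Let $x\in U_\delta(b^*)$, and let $B$ be the union of the supports of the layers of $b^*$. For small $\delta$, the set $B$ is a split, $x_B$ is $m$-separated, and its blocks are these supports. As $\delta\to0$, the gap $\tau$ tends to infinity and $\Lambda_m(x_B)$ stays bounded, uniformly in $x$.

Round the logarithms of the weights of $x$, taken relative to the first, to the grid modulo $L$. This gives an offset and an option $(\xi^*,t)$ whose error is at most $\eta/(m|\Omega|+1)$ for small $\delta$. Thus $x\in E_\iota(\tau_0)$ for that offset, with $\iota=(m,p(x,B))$. Hence $w\ge\gamma-6\varepsilon$ on $U_\delta(b^*)$.

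This proves (6), and with it Proposition 1 and Theorems 1 and 2. □

**COMMENT 3.** The construction uses compactness, and gives no estimate of $N_0$ or $C$ in terms of the data.

**COMMENT 4.** The finiteness of $A$ and $S$ is used repeatedly, in particular through $\mu>0$ and in counting the products in Lemma 7. We claim nothing for infinite sets of actions or signals.

## REFERENCES

[1] BIRKHOFF, G. (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* **85** 219–227.

[2] BLACKWELL, D. (1962). Discrete dynamic programming. *Ann. Math. Statist.* **33** 719–726.

[3] BLACKWELL, D. and RAMAKRISHNAN, S. (1988). Stationary plans need not be uniformly adequate for leavable, Borel gambling problems. *Proc. Amer. Math. Soc.* **102** 1024–1027.

[4] CHATTERJEE, K., SAONA, R. and ZILIOTTO, B. (2022). Finite-memory strategies in POMDPs with long-run average objectives. *Math. Oper. Res.* **47** 100–119. arXiv:1904.13360.

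[5] HSU, S.-P. (2026). Coupled projective accessibility for average-cost POMDPs. arXiv:2612.09528.

[6] HSU, S.-P., CHUANG, D.-M. and ARAPOSTATHIS, A. (2006). On the existence of stationary optimal policies for partially observed MDPs under the long-run average cost criterion. *Systems Control Lett.* **55** 165–173.

[7] KIEFER, S., MAYR, R., SHIRMOHAMMADI, M. and TOTZKE, P. (2021). Transience in countable MDPs. In *Proceedings of CONCUR 2021*. arXiv:2012.13739.

[8] ORNSTEIN, D. (1969). On the existence of stationary optimal strategies. *Proc. Amer. Math. Soc.* **20** 563–569.

[9] PLATZMAN, L. K. (1980). Optimal infinite-horizon undiscounted control of finite probabilistic systems. *SIAM J. Control Optim.* **18** 362–380.

[10] RENAULT, J. (2011). Uniform value in dynamic programming. *J. Eur. Math. Soc.* **13** 309–330.

[11] RENAULT, J. and VENEL, X. (2017). Long-term values in Markov decision processes and repeated games, and a new distance for probability spaces. *Math. Oper. Res.* **42** 349–376.

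[12] ROSENBERG, D., SOLAN, E. and VIEILLE, N. (2002). Blackwell optimality in Markov decision processes with partial observation. *Ann. Statist.* **30** 1178–1193.

[13] SENNOTT, L. I. (1999). *Stochastic Dynamic Programming and the Control of Queueing Systems.* Wiley, New York.

[14] VENEL, X. and ZILIOTTO, B. (2016). Strong uniform value in gambling houses and partially observable Markov decision processes. *SIAM J. Control Optim.* **54** 1983–2008.

[15] YU, H. and BERTSEKAS, D. P. (2008). On near optimality of the set of finite-state controllers for average cost POMDP. *Math. Oper. Res.* **33** 1–11.
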